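# Releasing all rados at finite precision: membership thresholds for random data in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rademacher observations (rados) of $m$ labelled examples are the $2^m$ subset sums of their edge vectors. We ask how far the rados must be moved before the complete, unordered collection stops revealing which examples were used. We assume that the edge vectors are i.i.d., with a density bounded above and below on the unit ball of $\mathbb R^d$, and that $d$ is fixed. For $d\ge2$ the critical displacement is $m^{(d-4)/(2d-2)}$, up to a power of $\log m$. For $d=1$ it is $\exp(-\Theta(\sqrt m))$. Below the threshold, a single test decides membership with vanishing error against every perturbation. Above it, a perturbation that uses the data distribution leaves every test with vanishing advantage. The results are information-theoretic.

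## Cross-Reference to Related Work

This paper concerns the transformed data of the specification *Learning with transformed data* [1]. The same objects appear in the articles [2, 3].

## Technical Field

The subject is the privacy of approximate, unlabelled subset sums.

## Background Art

An example $(x_i,y_i)$ has edge vector $a_i=y_ix_i$. The rados of $S=(a_1,\dots,a_m)$ form the multiset $R(S)=\{\sum_{i\in I}a_i: I\subseteq[m]\}$. They support learning because

$$\ell(t):=\sum_i\log(1+e^{t\cdot a_i})=\log\sum_{\pi\in R(S)}e^{t\cdot\pi},\tag{1}$$

and $\ell(-\theta)/m$ is the logistic loss of the classifier $\theta$. The learner is not told which subset produced which rado.

The specification advises against releasing all $2^m$ rados, since the edge vectors could then be reconstructed. Elsewhere it perturbs rados, and it allows an error in every rado when defining its reconstruction problems. It does not ask how large an error makes the complete collection safe.

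For exact rados, Ciprietti and Glaudo [4] show that $R(S)$ determines the edge vectors up to negating a subfamily with sum zero. Their theorem gives no error tolerance. The reconstruction attacks of Dinur and Nissim [5] tolerate errors but need to know the subsets. The tracing attacks of Dwork et al. [6] tolerate errors but need high dimension.

The closest quantitative results concern the convex hull of $R(S)$, which is a zonotope. Zonotopes with $m$ summands approximate zonoids with optimal relative error $m^{-1/2-3/(2d-2)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [7], and the upper bound was developed in [8, 9] and completed by Siegel [10]. Li, Lin and Woodruff [11] obtain the corresponding memory bounds for sketching the support function.

Close hulls need not come from close multisets. On the line, for instance, the hull records only two numbers. We prove that, for random data and $d\ge2$, the zonotope rate is attained up to logarithms by a one-to-one matching of all $2^m$ points. We also prove that this rate separates almost certain exposure from concealment. The line has a different threshold, which the hull does not detect.

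Several tools are borrowed:

- cancellation among spherical caps along an equator [8, 9];
- harmonic analysis in $L^2$ for the converse, as in [7, 11], although we use the Euclidean Fourier transform;
- saddlepoint estimates [12] and moment matching for sums of indicators [13];
- resampling data conditionally on a summary [14];
- bounding the influence of an example by mutual information [15].

The main new step is Theorem 7, which turns estimates on losses into a matching of rados.

## Disclosure of Results

Throughout, $d$ is fixed and $m\to\infty$. The vectors $a_1,\dots,a_m$ are i.i.d. with law $P$. This law is supported on the unit ball, where its density lies between constants $f_0>0$ and $f_1<\infty$.

**Definition 1.** The *bottleneck distance* between two multisets of equal size is the least $\delta$ for which some bijection between them moves every point by at most $\delta$. A *$\delta$-release* is a possibly randomized map that sends each $S$ to a multiset within bottleneck distance $\delta$ of $R(S)$.

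A *test* receives the release and a point $x$. Its *advantage* is

$$\Pr[\text{accept}\mid x=a_J]-\Pr[\text{accept}\mid x\text{ is a fresh draw from }P],$$

where $J$ is uniform on $[m]$ and independent of the sample and the release.

**Theorem 2.** Let $d\ge2$ and $\delta_m=m^{(d-4)/(2d-2)}$.

(a) If $\delta=o(\delta_m)$, there is a test whose advantage tends to $1$, uniformly over all $\delta$-releases.

(b) If $\delta\ge\delta_m(\log m)^{d+9}$, there is a $\delta$-release against which the largest advantage of any test tends to $0$.

**Theorem 3.** Let $d=1$.

(a) Let $\delta\le e^{-K\sqrt m}$ for a constant $K>\pi\sqrt{2f_1/3}$. With probability tending to $1$, one algorithm recovers all the $|a_i|$ to within $2\delta$ from every $\delta$-release. In particular, some test has advantage tending to $1$.

(b) If $\log(1/\delta)=o(\sqrt m)$, there is a $\delta$-release against which the largest advantage of any test tends to $0$.

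In both parts (b), the release uses knowledge of $P$. With probability tending to $1$ it equals $R(S')$ for a synthetic sample $S'$ with law $P^m$.

By (1), a $\delta$-release changes the logistic loss at every $\theta$ by at most $\delta|\theta|/m$. At the precision of Theorem 2(b) this is $o(|\theta|/\sqrt m)$, which is below the usual scale of sampling error.

## Brief Description of the Table

The table lists the critical displacement, omitting logarithmic factors for $d\ge2$.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| displacement | $e^{-\Theta(\sqrt m)}$ | $m^{-1}$ | $m^{-1/4}$ | $1$ | $m^{1/8}$ |

For $d\ge5$, membership remains exposed even when every rado is moved adversarially by far more than the length of any example.

## Best Mode for Carrying Out the Proofs

The letters $c,C$ denote positive constants that depend only on $P$ and may change between uses. We take $m$ sufficiently large. "With high probability" means with probability tending to $1$.

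### Exposure in dimension at least two

*Proof of Theorem 2(a).* Let $\tilde\ell$ be the right side of (1), computed from the release. Then $|\tilde\ell(t)-\ell(t)|\le\delta|t|$. Put

$$\lambda=\max(\delta/\delta_m,\,1/m)^{1/2},\qquad \psi=(\lambda/m)^{1/(d-1)}.$$

Fix real Schwartz functions $g$ on $\mathbb R$ and $h$ on $\mathbb R^{d-1}$ as follows. The transform $\hat g$ is even, nonnegative, nonzero and supported in $1\le|\xi|\le2$. The function $h$ is radial with integral $1$, and $\hat h$ is supported in the unit ball.

For a unit vector $u$, write $t^\perp$ for the component of $t$ orthogonal to $u$, and set

$$\chi_u(t)=g''(t\cdot u)\,\psi^{d-1}h(\psi t^\perp).$$

Its Fourier transform is supported in $\Gamma_u=\{\xi:1\le|\xi\cdot u|\le2,\ |\xi^\perp|\le\psi\}$. This set has volume $O(\psi^{d-1})$ and lies within angle $\psi$ of the line $\mathbb Ru$.

Suppose the line $\mathbb Ra$ misses $\Gamma_u$. The image of $\chi_u(t)\,dt$ under $t\mapsto t\cdot a$ then has Fourier transform zero, so the example $a$ contributes nothing to $\int\ell\chi_u$. On the other hand, two integrations by parts show that an example $a=|a|u$ contributes

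$$\gamma(|a|)=\int\frac{|a|^2g(z)\,dz}{4\cosh^2(|a|z/2)}=\frac1{2\pi}\int\hat g(\xi)\frac{\pi\xi}{\sinh(\pi\xi/|a|)}\,d\xi>0 .$$

The test accepts $x$ when $\int\tilde\ell\chi_{x/|x|}>\gamma(|x|)/2$.

Call $x$ *isolated* if its line makes an angle greater than $2\psi$ with the line of every sample point other than $x$. Under either hypothesis this fails with probability $O(m\psi^{d-1})=O(\lambda)$. For isolated $x$, the integral $\int\ell\chi_{x/|x|}$ equals $\gamma(|x|)$ for a member and $0$ for a fresh point.

It remains to bound $D(u)=\int(\tilde\ell-\ell)\chi_u$. Let $W=(\tilde\ell-\ell)(1+\psi^2|t|^2)^{-d}$, so that $\|W\|_2^2\le C\delta^2\psi^{-d-2}$. The Fourier transform of $(1+\psi^2|t|^2)^d\chi_u$ is $(1-\psi^2\nabla^2)^d\hat\chi_u$. It is bounded by $C$ and supported in $\Gamma_u$. Plancherel's theorem and Cauchy–Schwarz give

$$|D(u)|^2\le C\psi^{d-1}\int_{\Gamma_u}|\hat W|^2 .$$

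The sets $\Gamma_u$ of distinct isolated members are disjoint. Hence, whatever the release,

$$\frac1m\sum_{a_i\text{ isolated}}\bigl|D(a_i/|a_i|)\bigr|^2\le\frac{C\delta^2}{m\psi^3}=C(\delta/\delta_m)^2\lambda^{-3/(d-1)}\le C\lambda .$$

A fresh $x$ is independent of $W$, and any fixed $\xi$ lies in $\Gamma_{x/|x|}$ with probability $O(\psi^{d-1})=O(1/m)$. So $\mathbb E|D(x/|x|)|^2\le C\lambda$ as well.

Thus $D\to0$ in probability under both hypotheses. Since $\gamma(|x|)$ is positive and its law does not depend on $m$, both error probabilities tend to $0$. ∎

### Exposure on the line

*Proof of Theorem 3(a).* Let $b_1<\dots<b_m$ be the magnitudes $|a_i|$. Their subset sums form the multiset $R(S)-\min R(S)$. Sorting the release and subtracting its minimum therefore gives their sorted subset sums to within $2\delta$.

Put $\eta=4mK'$ with $K'=e^{-K\sqrt m}$, so that $\eta\ge4m\delta$. Let $N$ count the subset sums of the magnitudes that are at most $1+\eta$. For $t>0$,

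$$\log N\le t(1+\eta)+\sum_i\log(1+e^{-t|a_i|}).$$

The last sum has mean at most $\pi^2f_1m/(6t)$ and variance $O(m/t)$. Take $t=\pi\sqrt{f_1m/6}$. Then, for some $K_0<K$, we have $N\le e^{K_0\sqrt m}$ with high probability.

Condition on all examples except $a_i$, and suppose their magnitudes have at most $e^{K_0\sqrt m}$ subset sums in $[0,1+\eta]$. Then $|a_i|$ lies within $\eta$ of one of these sums with probability at most $4f_1\eta e^{K_0\sqrt m}=o(1/m)$. So, with high probability, no magnitude is within $\eta$ of a subset sum of the others.

On this event, suppose that $b_1,\dots,b_{k-1}$ are known to within $2\delta$. Sort the subset sums of these estimates and append $+\infty$. Find the first rank at which this list differs from the shifted release by more than $2m\delta$, and output the released entry at that rank.

The exact versions of the two lists agree below $b_k$. At the next rank, the full list has $b_k$ and the partial list exceeds $b_k+\eta$. The combined error of the two lists is at most $2k\delta\le2m\delta$. So the procedure finds this rank and returns $b_k$ to within $2\delta$. Induction recovers every $b_k$.

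Finally, accept $x$ when $|x|$ is within $2\delta$ of an estimate. A fresh point is accepted with probability $O(m\delta)$. ∎

### Regular samples

We now prepare the two concealment results. Set $L=\log m$ if $d\ge2$, and $L=\max(\log m,\log(3/\delta))$ if $d=1$. In both cases $L=o(\sqrt m)$. For a large constant $A$, put

$$r=e^{-L}\le\frac1m,\qquad \tau=\frac m{AL},\qquad n_t=\frac m{\max(1,|t|)} .$$

Thus $n_t\ge AL$ for $|t|\le\tau$. Let $J_t$ be the linear map that multiplies the component along $t$ by $\max(1,|t|)$, and let $\|\omega\|_t=|J_t^{-1}\omega|$. For $|a|\le1$,

$$|\omega\cdot a|\le\|\omega\|_t\,(1+|t\cdot a|).\tag{2}$$

**Lemma 4.** There are constants $c_*,C_*>0$ such that, for every sufficiently large $A$, the following holds with high probability. For all $|t|\le\tau$ and $|\omega|\le r^{-5d}$,

$$\sum_i(1+|t\cdot a_i|)^3\operatorname{sech}^2(t\cdot a_i)\le C_*n_t,\tag{3}$$

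$$\sum_i\operatorname{sech}^2(t\cdot a_i)\sin^2(\omega\cdot a_i)\ge c_*n_t\min(1,\|\omega\|_t^2).\tag{4}$$

*Proof.* The function $(1+|z|)^3\operatorname{sech}^2z$ is bounded and integrable, and $t\cdot a_i$ has density at most $C/|t|$. So the sum in (3) has mean at most $Cn_t$.

We prove (4) with $\operatorname{sech}^2z$ replaced by the smaller weight $(1-|z|)_+$. First let $\|\omega\|_t\ge1$. Restrict the expectation of one term to $a=J_t^{-1}y$ with $|y|\le1/2$. This gives the lower bound

$$\frac{f_0}{2\det J_t}\int_{|y|\le1/2}\sin^2\bigl((J_t^{-1}\omega)\cdot y\bigr)\,dy\ge\frac{cn_t}m .$$

Both sums have bounded independent terms. By Chernoff's inequality, each required estimate fails at a fixed $(t,\omega)$ with probability at most $e^{-cAL}$. Both sums are $O(m)$-Lipschitz, and the parameter sets have $1/m$-nets of size $e^{O(L)}$, with constants independent of $A$. A union bound applies when $A$ is large.

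Now let $0<\|\omega\|_t<1$. By (2), every term of nonzero weight has $|\omega\cdot a_i|\le2$. Hence

$$\sin^2(\omega\cdot a_i)\ge\tfrac15\|\omega\|_t^2\sin^2\bigl(\omega\cdot a_i/\|\omega\|_t\bigr),$$

which reduces this case to the previous one. ∎

Fix such an $A$ with $c_*A\ge10d$. Call a sample *regular* if it satisfies (3) and (4). Put $y_0=C_*m/\tau^2=O(L^2/m)$.

Let $X=\sum_i\sigma_ia_i$, with independent uniform signs $\sigma_i$. The rados are the values of $(X+\sum_ia_i)/2$. Define

$$M(s)=\prod_i\cosh(s\cdot a_i),\qquad \Lambda(t)=\log M(t),\qquad H(u)=\sum_i|u\cdot a_i|,$$

$$V(x)=\max_{|t|\le\tau}\bigl(t\cdot x-\Lambda(t)\bigr).$$

For a regular sample, (4) at $t=0$ gives $\sum_i(u\cdot a_i)^2\ge c_*m$ for every unit vector $u$. So $\Lambda$ is strictly convex, and the maximizer $t(x)$ is unique. It is a subgradient of $V$ at $x$.

**Lemma 5.** Let $S$ be regular.

(i) If $x\ne0$, then $t(x)\ne0$ and $t(x)\cdot x\ge c\,|t(x)|\,|x|$.

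(ii) If $t(x)=\tau u$ with $|u|=1$, then $u\cdot x\ge H(u)-y_0$.

(iii) If $|u|=1$, then $0\le\bigl(\Lambda(\tau u)+m\log2\bigr)/\tau-H(u)\le y_0$.

*Proof.* At $t=t(x)$, optimality gives $x=\nabla\Lambda(t)+\nu t$ with $\nu\ge0$. We have $|\nabla\Lambda(t)|\le m\min(1,|t|)$, while

$$t\cdot\nabla\Lambda(t)=\sum_i(t\cdot a_i)\tanh(t\cdot a_i)\ge cm|t|\min(1,|t|).$$

These facts give (i). For $z\ge0$, both $1-\tanh z$ and $\log(1+e^{-2z})$ are at most $\operatorname{sech}^2z$. With (3), the first inequality gives $u\cdot\nabla\Lambda(\tau u)\ge H(u)-y_0$ and hence (ii). The second gives (iii). ∎

Fix a smooth probability density supported in the unit ball, and rescale it to a density $\kappa$ supported in the ball of radius $r$. Let $\mu$ be the law of $X$ convolved with $\kappa$, and let $p$ be its density. This smoothing is used only in the analysis.

Write $s=t+i\omega$ and $\tilde\kappa(s)=\int e^{s\cdot y}\kappa(y)\,dy$. Fourier inversion gives

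$$p(x)=(2\pi)^{-d}\int e^{-s\cdot x}M(s)\tilde\kappa(s)\,d\omega .\tag{5}$$

Let $S$ be regular and $|t|\le\tau$. Since $r|t|\le1$, we have $|\tilde\kappa(s)|\le C(1+r|\omega|)^{-2d}$. The identity $|\cosh(z+iy)|^2=\cosh^2z-\sin^2y$ and (4) give

$$|M(s)|\le M(t)\exp\bigl(-\tfrac12c_*n_t\min(1,\|\omega\|_t^2)\bigr)\qquad(|\omega|\le r^{-5d}).\tag{6}$$

The integral of $|\tilde\kappa|$ is $O(r^{-d})$, and its integral over $|\omega|>r^{-5d}$ is $O(r^{5d^2-2d})$. Therefore

$$\int_{\|\omega\|_t\ge1}|M(s)\tilde\kappa(s)|\,d\omega\le Cr^{3d}M(t).\tag{7}$$

**Lemma 6.** Let $S$ be regular.

(i) For all $x$ and all $|t|\le\tau$, $\ p(x)\le Cr^{-d}e^{\Lambda(t)-t\cdot x}$.

(ii) If $|t(x)|<\tau$, then $p(x)\ge c\,m^{-d/2}e^{-V(x)}$.

*Proof.* Part (i) follows from $p(x)\le Cr^{-d}\Pr[t\cdot X\ge t\cdot x-1]$ and the exponential Markov inequality.

For (ii), put $t=t(x)$ and $n=n_t$. Tilt the law of the signs by $e^{t\cdot X}$. They remain independent, and $X$ now has mean $\nabla\Lambda(t)=x$. Let $\varphi$ be the characteristic function of $X-x$ under this law. By (5),

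$$p(x)e^{V(x)}=(2\pi)^{-d}\int\varphi(\omega)\tilde\kappa(s)\,d\omega .$$

By (2) and (3), the variance $v(\omega)$ of $\omega\cdot X$ is at most $Cn\|\omega\|_t^2$. The third absolute central moments of its summands total at most $Cn\|\omega\|_t^3$.

Consider first the region $\|\omega\|_t\le n^{-2/5}$. Taylor expansion of the factors of $\varphi$ gives $\varphi(\omega)=\exp(-v(\omega)/2+O(n^{-1/5}))$. Also $\tilde\kappa(s)=1+O(r\tau)=1+o(1)$. This region therefore contributes a real part of at least $c\,n^{-d/2}\det J_t$.

By (6), the region $n^{-2/5}\le\|\omega\|_t\le1$ contributes $O(e^{-cn^{1/5}}\det J_t)$. By (7), the remaining region contributes $O(r^{3d})$. Both are negligible, because $AL\le n\le m\le1/r$ and $\det J_t\ge1$. ∎

### From close losses to matched rados

Primes denote quantities attached to a second sample $S'$.

**Theorem 7.** Let $S$ and $S'$ be regular, and let $1\le T\le\tau$. Suppose that

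$$|M(s)-M'(s)|\le r^{5d}\min(M(t),M'(t))\quad\text{for }|t|\le T,\ \|\omega\|_t\le1 .\tag{8}$$

Suppose also that one of the following holds.

- **Case I.** $|\Lambda(t)-\Lambda'(t)|\le\varepsilon|t|$ for $T\le|t|\le\tau$, where $\varepsilon\ge\max(y_0,\,4dL/T)$. Set $\Delta=C_1\varepsilon$ for a sufficiently large constant $C_1$.
- **Case II.** $d=1$, $T=\tau$, $|H(1)-H'(1)|\le r$, and the samples have the same entries of magnitude at most $y_0$. Set $\Delta=r$.

Then the multisets of the $2^m$ signed sums of $S$ and of $S'$ are within bottleneck distance $2\Delta+2r$.

The proof verifies Hall's condition. Given a set, we find one small ball just inward of it that carries enough mass to cover the discrepancy over the whole set.

*Proof.* Note that $y_0\ge2r$, so $\Delta\ge r$ in both cases. Write $E^\Delta$ for the closed $\Delta$-neighbourhood of $E$.

*Step 1: a pointwise bound.* For $|z|\ge\Delta$, let $z^-=z-\frac\Delta2\,z/|z|$. We claim that

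$$p(z)\le p'(z)+Cr^{3d}e^{-V'(z^-)}.\tag{9}$$

Take $t=t'(z^-)$. Lemma 5(i) gives

$$\Lambda'(t)-t\cdot z\le-V'(z^-)-c\Delta|t|.$$

If $|t|\le T$, apply (5) to both samples. Using (8) for $\|\omega\|_t\le1$ and (7) elsewhere, we obtain $|p(z)-p'(z)|\le Cr^{3d}e^{\Lambda'(t)-t\cdot z}$. This proves (9).

If $|t|>T$, we are in Case I, and Lemma 6(i) gives

$$p(z)\le Cr^{-d}e^{-V'(z^-)}e^{(\varepsilon-c\Delta)|t|}.$$

For large $C_1$ the last factor is at most $e^{-\varepsilon T}\le r^{4d}$. This again proves (9).

*Step 2: sets away from the origin.* Let $E$ be compact, with $|z|\ge\Delta$ on $E$. We show that

$$\mu(E)\le\mu'(E^\Delta).\tag{10}$$

We may assume that $E$ is a nonempty subset of the support of $\mu$. Its volume is then $O(m^d)$. Let $z_*\in E$ minimize $V'(z^-)$, and call the minimum $v$. Integrating (9) gives

$$\mu(E)\le\mu'(E)+Cr^{2d}e^{-v}.\tag{11}$$

Put $w=z_*/|z_*|$. Let $G$ be the ball of radius $c'\Delta$ about $z_*-\frac34\Delta w$, where $c'$ is a small constant. Then $G\subseteq E^\Delta$. The direction of any $y\in G$ differs from $w$ by at most $8c'$. So Lemma 5(i) gives, with $c$ independent of $C_1$,

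$$t'(y)\cdot(z_*-y)\ \ge\ t'(y)\cdot(z_*^--y)\ \ge\ c\Delta|t'(y)|>0 .\tag{12}$$

The subgradient inequality yields $V'(y)<v$ on $G$. It also yields $V'(z)\ge V'(z^-)\ge v$ on $E$. Thus $G$ and $E$ are disjoint.

If $|t'(y)|<\tau$ throughout $G$, Lemma 6(ii) gives

$$\mu'(G)\ge c\Delta^dm^{-d/2}e^{-v}\ge c\,r^{3d/2}e^{-v}.$$

This exceeds the error term in (11), and (10) follows.

Suppose instead that $t'(y)=\tau u$ for some $y\in G$ and some unit vector $u$.

In Case I, Lemma 5(ii) and (12) give

$$H'(u)-y_0\le u\cdot y\le u\cdot z_*-c\Delta\le H(u)+r-c\Delta .$$

But Lemma 5(iii) gives $|H(u)-H'(u)|\le\varepsilon+y_0$. Hence $c\Delta\le4\varepsilon$, which is impossible for large $C_1$.

In Case II, write $H=H(1)$ and $H'=H'(1)$. The function $V'$ is even and strictly increasing in $|x|$, so every $z\in E$ has $|z|>|y|\ge H'-y_0$. Any signed sum of $S$ within $r$ of $E$ therefore has magnitude greater than $H-2y_0$. It has the form

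$$\pm\Bigl(H-2\sum_{i\in I}|a_i|\Bigr)\qquad\text{with }\sum_{i\in I}|a_i|<y_0 .$$

The entries in $I$ also belong to $S'$. Replacing $H$ by $H'$ maps these sign patterns injectively to sign patterns of $S'$, and moves each sum by at most $r$. So (10) holds directly.

*Step 3: all sets.* By symmetry, (10) also holds with the samples exchanged. Suppose a compact set $E$ comes within $\Delta$ of the origin. Let $F$ consist of the points of the support of $\mu'$ at distance at least $2\Delta$ from $E$. Then $|z|\ge\Delta$ on $F$, so

$$\mu'(F)\le\mu(F^\Delta)\le1-\mu(E).$$

Hence $\mu(E)\le\mu'(E^{2\Delta})$ for every compact $E$.

Now take any $k$ sign patterns of $S$, and let $E_0$ be the set of their sums. Then $k2^{-m}\le\mu(E_0^r)\le\mu'(E_0^{r+2\Delta})$. So at least $k$ sign patterns of $S'$ have sums in $E_0^{2r+2\Delta}$. Hall's marriage theorem supplies the bijection. ∎

### The concealing release

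Let $\Omega=\{z\in\mathbb C:|\operatorname{Im}z|\le1+|\operatorname{Re}z|\}$. The function $\log\cosh$ is analytic on the plane slit along $\{iy:|y|\ge\pi/2\}$. There is an absolute constant $0<\beta<1$ such that, for every $z_0\in\Omega$, it is analytic and bounded by $C(1+|z_0|)$ on the disc of radius $\beta(1+|z_0|)$ about $z_0$. For bounded $z_0$ this follows by compactness. For large $z_0$ it follows from evenness and $\log\cosh z=z-\log2+\log(1+e^{-2z})$.

Put $c_1=\beta/(8d)$. In this subsection let

$$\psi=(L^{d+3}/m)^{1/(d-1)},\quad T=c_1/\psi\quad(d\ge2);\qquad\qquad \psi=0,\quad T=\tau\quad(d=1).$$

For $d\ge2$, choose a maximal $\psi$-separated set of unit vectors, called *axes*. Assigning each direction to a nearest axis divides the ball into $O(\psi^{1-d})$ cones. For $d=1$, the axes are $\pm1$.

Remove the ball $|a|\le y_0$, and cut each cone into *cells* at the radii $(1-c_1)^j$. A point of a cell with axis $u$ and outer radius $y$ can be written as

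$$a=y\,(u+2c_1\xi_1u+\psi\xi^\perp),$$

where $\xi^\perp\in u^\perp$ has orthonormal coordinates $\xi_2,\dots,\xi_d$ and every $|\xi_j|\le1$.

The release is computed as follows.

1. Let $Z$ record the positions and values of all entries of $S$ with $|a_i|\le y_0$.
2. Let $Q$ record the number of entries in each cell. For each cell and each multi-index $\alpha$ with $1\le|\alpha|\le10(d+1)L$, let $Q$ also record the sum of $\xi^\alpha$ over those entries, rounded to a multiple of $r^{5d+4}$.
3. Draw $S'$ independently from the conditional law of $S$ given $(Z,Q)$.
4. Output $R(S')$ if it is within bottleneck distance $\delta$ of $R(S)$. Otherwise output $R(S)$.

This is always a $\delta$-release. The sample $S'$ has law $P^m$ and the same summary $(Z,Q)$ as $S$.

**Lemma 8.** Under the hypothesis of Theorem 2(b) or 3(b), the output is $R(S')$ with high probability.

*Proof.* By Lemma 4, both samples are regular with high probability. We verify the other hypotheses of Theorem 7.

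Let $s\in\mathbb C^d$ with $|s|\le2\tau$. Call a cell *tame* for $s$ if $z_0=y\,s\cdot u$ lies in $\Omega$ and

$$2c_1|z_0|+d\,y\psi|s|\le\tfrac12\beta(1+|z_0|).$$

The left side bounds the sum of the absolute coefficients of $s\cdot a-z_0$, viewed as a linear form in $\xi$. On a tame cell, Cauchy's estimates therefore give

$$\log\cosh(s\cdot a)=\sum_\alpha q_\alpha\xi^\alpha,\qquad\sum_{|\alpha|=j}|q_\alpha|\le Cm\,2^{-j}.$$

The two samples have the same $Q$. So their sums of $\log\cosh(s\cdot a)$ over a tame cell differ by at most

$$Cm\bigl(r^{5d+4}+m\,2^{-10(d+1)L}\bigr)\le Cr^{5d+3}.$$

There are at most $m$ cells, so all tame cells together contribute a difference of at most $r^{5d+1}$. The entries in $Z$ contribute no difference.

If $|t|\le T$ and $\|\omega\|_t\le1$, then (2) puts $z_0$ in $\Omega$, and $\psi|s|\le2c_1$. Every cell is then tame, which proves (8).

The recorded moments of degree at most one give $|\sum_ia_i-\sum_ia_i'|\le r$. When $d=1$, they also give $|H(1)-H'(1)|\le r$. Case II then applies, and the rado multisets are within $5r/2\le\delta$.

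Now let $d\ge2$, and fix a real $t$ with $T\le|t|\le\tau$. If an axis satisfies $|t\cdot u|\ge4d\psi|t|/\beta$, all cells of its cone are tame. The other axes lie in a band of width $O(\psi)$, so there are $O(\psi^{2-d})$ of them. On their cones,

$$0\le\log\cosh(t\cdot a)\le|t\cdot a|\le C\psi|t|.$$

By Chernoff's inequality, with high probability the cells of each cone hold at most $CL^{d+3}$ entries in total. This event is determined by $Q$. Condition on a value of $(Z,Q)$ for which it holds.

Given $Z$ and the counts, the contents of different cells are independent. The rounded moments impose a separate condition on each cell, which preserves this independence. The contents for $S'$ are independent copies. So the cones in the band contribute independent symmetric terms to $\Lambda(t)-\Lambda'(t)$, each bounded by $CL^{d+3}\psi|t|$.

By Hoeffding's inequality, their sum has absolute value at most $CL^{d+7/2}\psi^{(4-d)/2}|t|$, except with probability $m^{-3d}$. Apply this on a $1/m$-net of $\{T\le|t|\le\tau\}$, which has $O(m^{2d})$ points. Passing from the net to the whole set changes $\Lambda-\Lambda'$ by at most $2$. Since $\psi^{(4-d)/2}\ge\psi=c_1/T$, this error and the tame cells are absorbed by enlarging $C$.

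The estimate in Case I thus holds with high probability for

$$\varepsilon=CL^{d+7/2}\psi^{(4-d)/2}=C\,\delta_m\,L^{\,d+\frac72+\frac{(d+3)(4-d)}{2d-2}}=o(\delta_mL^{d+9}).$$

Moreover $\varepsilon T\ge cL^{d+7/2}\ge4dL$. From $\psi\ge L^{d+3}/m$ we get $\varepsilon\ge y_0$ and $T<\tau$. Theorem 7 now matches the rado multisets within $C_1\varepsilon+3r/2\le\delta$. ∎

*Proof of Theorems 2(b) and 3(b).* Each cell contributes $O(L^d)$ numbers to $Q$, and each number takes $e^{O(L)}$ values. The number of cells is $O(m/L^{d+2})$ for $d\ge2$ and $O(\log(m/L^2))$ for $d=1$. So the logarithm $B$ of the number of possible values of $Q$ satisfies

$$B=O(m/L)\quad(d\ge2),\qquad B=O\bigl(L^2\log(m/L^2)\bigr)\quad(d=1).$$

In both cases $B=o(m)$.

Fix a value of $Z$. The remaining entries are then i.i.d. with law $P_+=P(\,\cdot\mid|a|>y_0)$. By independence, their mutual informations with $Q$ sum to at most $B$.

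Let $\tilde a$ be an independent draw from $P_+$. By Pinsker's inequality and Cauchy–Schwarz, the total variation distances between $(Q,a_i)$ and $(Q,\tilde a)$, summed over these entries, are at most $\sqrt{mB/2}$.

The event that $a_J$ is recorded in $Z$ has probability $P(|a|\le y_0)$. This is also the distance between $P_+$ and $P$. Hence, for a fresh $x\sim P$,

$$\mathrm{TV}\bigl((Z,Q,a_J),(Z,Q,x)\bigr)\le2P(|a|\le y_0)+\sqrt{B/(2m)}\longrightarrow0 .$$

The multiset $R(S')$ is a randomized function of $(Z,Q)$, so it obeys the same bound. By Lemma 8, the release differs from $R(S')$ with vanishing probability. ∎

### Scope

Concealment here is an average-case guarantee for a uniformly chosen member, against tests that do not know the other examples. It is not differential privacy. No bound on running time is claimed for the tests or for the resampling. The logarithmic factor for $d\ge2$ and the sharp constant in the exponent for $d=1$ remain undetermined.

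## Claims

The following hold as $m\to\infty$, for i.i.d. edge vectors whose density is bounded above and below on the unit ball in a fixed dimension $d$.

1. For $d\ge2$, moving every rado by $o(m^{(d-4)/(2d-2)})$ leaves membership detectable with vanishing error, however the moves are chosen.
2. For $d\ge2$, moves of size $m^{(d-4)/(2d-2)}(\log m)^{d+9}$, chosen with knowledge of $P$, make the advantage of every test vanish.
3. For $d=1$, membership is exposed at precision $e^{-K\sqrt m}$ whenever $K>\pi\sqrt{2f_1/3}$. With knowledge of $P$, it can be concealed at every precision $e^{-o(\sqrt m)}$.
4. The concealing releases of claims 2 and 3 are, with high probability, the exact rados of a synthetic sample with the same law as the original.
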